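\documentclass[a4paper]{article}

\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An elementary proof of the strong stability criterion\\
for scalar linear delay-difference equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with scalar linear delay-difference equations defined by a
finite real measure on a bounded interval. Gon\c{c}alves Netto, Chitour, and
Mazanti proved that, for such an equation (assumed well posed), local and
global strong stability are both equivalent to the measure having total
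variation less than one. Their proof relies on the Hale--Silkowski Criterion.
We give a short direct proof that uses no result from stability theory. When
the total variation is at least one, we round each delay to an even or an odd
multiple of a small step, according to the sign of the measure, and write down
a solution of the perturbed equation that does not decay.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Delay-difference equations express the present value of a state in terms of
its past values. They arise in the study of time-delay systems of neutral type
\cite[Chapter~9]{HVL} and of hyperbolic partial differential equations in one
space dimension \cite{AD}. In applications, delays are known only
approximately, and an arbitrarily small error in them may destroy exponential
stability \cite[Section~9.6]{HVL}. One therefore asks whether stability
survives all small changes of the delays (\emph{local strong stability}), or
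even all changes (\emph{strong stability}).

For finitely many pointwise delays, the two properties coincide. This was shown
by Melvin \cite{Melvin} for scalar equations, where they hold exactly when the
absolute values of the coefficients sum to less than one. The corresponding
result for systems is the Hale--Silkowski Criterion \cite{AH, HVL, Silkowski}.

We consider here the scalar equation
\begin{equation}\label{sys}
x(t)=\int_{-1}^0 x(t+\theta)\,\diff\mu(\theta),
\end{equation}
where $x(t)\in\R$ and $\mu$ is a finite signed Borel measure on $[-1,0]$ with
$\mu(\{0\})\neq 1$. Gon\c{c}alves Netto, Chitour, and Mazanti \cite{GCM}
defined both notions of strong stability for \eqref{sys}, and their main result
\cite[Theorem~11]{GCM} states that each is equivalent to $|\mu|([-1,0])<1$. To
prove necessity, they cut $[-1,0]$ into short intervals, split each of them
according to the sign of $\mu$, and collapse the pieces to rationally
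independent delays. Instability is then supplied by the Hale--Silkowski
Criterion, whose classical proof rests on Kronecker's approximation theorem and
on the theory of zeros of exponential polynomials \cite{AH}. For sufficiency,
they invoke \cite[Lemma~1]{MM}.

The later work \cite{CGM} treats equations in any dimension, partly by spectral
methods. It characterizes strong stability with a uniform rate, under a
spectrum-determined growth condition, and refers to \cite{GCM} for the scalar
theorem above.

The contribution of this paper is a direct proof of that scalar theorem, in its
full generality. We keep from \cite{GCM} the splitting into short intervals and
by sign, but we collapse the pieces to \emph{commensurate} delays: positive
mass goes to the left endpoint of its interval, and negative mass to the
midpoint. A single cosine then matches all the signs exactly, so nothing has to
be approximated, and the intermediate value theorem gives a non-decaying
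solution. The only other tool is the Hahn decomposition, which \cite{GCM} also
uses.

Tuning delays so that a sinusoid becomes a solution is an old idea. It
underlies the classical scalar example of loss of stability
\cite{AH, Silkowski}, \cite[Section~9.6]{HVL}, and it is used for differential
equations with pointwise delays in \cite{YWPT}, for instance. Our observation
is that it suffices to prove necessity for every measure. For sufficiency, we
use a standard weighted maximum argument, for which no novelty is claimed.

Section~\ref{sec:well-posed} fixes the notion of solution.
Section~\ref{sec:strong} recalls the stability definitions and contains the
theorem and its proof. Two examples are worked out in
Section~\ref{sec:illustrations}, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation.}
All integrals are over the closed interval $[-1,0]$. On this interval,
$\lVert\cdot\rVert_\infty$ is the supremum norm, $\id$ is the identity map, and
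$\mathbf B$ is the set of Borel maps $\varphi\colon[-1,0]\to[-1,0]$. We write
$|\mu|$ for the total variation measure of $\mu$ and $\varphi_\ast\mu$ for the
pushforward of $\mu$ by $\varphi\in\mathbf B$.

\section{Well-posedness}
\label{sec:well-posed}

We work with continuous solutions, as in \cite{GCM}.

\begin{definition}
A \emph{solution} of \eqref{sys} is a continuous function
$x\colon[-1,\delta)\to\R$, with $0<\delta\leq+\infty$, for which \eqref{sys}
holds at every $t\in[0,\delta)$. Its \emph{history} at such a time $t$ is the
function $x_t(\theta)=x(t+\theta)$, $\theta\in[-1,0]$.
\end{definition}

Let $\mathcal W$ be the set of finite signed Borel measures $\mu$ on $[-1,0]$
with $\mu(\{0\})\neq1$. In \cite{GCM}, $\mu$ is the Stieltjes measure of a
function $M$ of bounded variation, and this condition is written in terms of
the jump $M(0)-M(0^-)=\mu(\{0\})$. For $\mu\in\mathcal W$, each continuous
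initial history satisfying \eqref{sys} at $t=0$ extends uniquely to a solution
on $[-1,+\infty)$ \cite[Proposition~6]{GCM}. This explains why $\mathcal W$
appears in the definitions below, but our proof does not use it.

\section{Strong stability}
\label{sec:strong}

\subsection{Strong stability for \texorpdfstring{\eqref{sys}}{(1)}}

Perturbing the delays of \eqref{sys} by $\varphi\in\mathbf B$ means replacing
$\mu$ by $\varphi_\ast\mu$, which gives the equation
\begin{equation}\label{sys-perturbed}
x(t)=\int_{-1}^0 x(t+\varphi(\theta))\,\diff\mu(\theta).
\end{equation}
The following notions are those of \cite[Definitions~7 and~9]{GCM}.

\begin{definition}
Let $\mu\in\mathcal W$.
\begin{enumerate}[label=\arabic*)]
\item Equation \eqref{sys-perturbed} is \emph{exponentially stable} if, for
some $\alpha,K>0$, all its solutions satisfy
$\lVert x_t\rVert_\infty\leq Ke^{-\alpha t}\lVert x_0\rVert_\infty$ at all
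times $t\geq0$ in their domain.
\item Equation \eqref{sys} is \emph{locally strongly stable} if, for some
$\epsilon>0$, \eqref{sys-perturbed} is exponentially stable whenever
$\varphi\in\mathbf B$, $\varphi_\ast\mu\in\mathcal W$, and
$\lVert\varphi-\id\rVert_\infty<\epsilon$.
\item Equation \eqref{sys} is \emph{strongly stable} if \eqref{sys-perturbed}
is exponentially stable whenever $\varphi\in\mathbf B$ and
$\varphi_\ast\mu\in\mathcal W$.
\end{enumerate}
\end{definition}

\subsection{Strong stability criterion}
\label{sec:main-result}

We use the Hahn--Jordan decomposition \cite[Theorems~3.3 and~3.4]{Folland} in
the following form: for every finite signed Borel measure $\mu$ on $[-1,0]$,
there is a Borel function $s\colon[-1,0]\to\{-1,1\}$ such that
\begin{equation}\label{eq:sign}
s\,\diff\mu=\diff|\mu|.
\end{equation}

\begin{theorem}[{\cite[Theorem~11]{GCM}}]\label{thm:main}
Let $\mu\in\mathcal W$ and $L=|\mu|([-1,0])$. The three properties below are
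equivalent.
\begin{enumerate}[label=\arabic*)]
\item\label{item:var} $L<1$.
\item\label{item:loc} Equation \eqref{sys} is locally strongly stable.
\item\label{item:glob} Equation \eqref{sys} is strongly stable.
\end{enumerate}
\end{theorem}

\begin{proof}
By definition, \ref{item:glob} implies \ref{item:loc}.

\medskip
\noindent\emph{\ref{item:loc} implies \ref{item:var}.}
Suppose that $L\geq1$. Given $\epsilon>0$, take an integer $m>1/\epsilon$ and
partition $[-1,0]$ into $m$ disjoint intervals of length $1/m$. With $s$ as in
\eqref{eq:sign}, set
\[
\varphi(\theta)=
\begin{cases}
\text{the left endpoint of the interval containing $\theta$},
  & \text{if } s(\theta)=1,\\
\text{the midpoint of the interval containing $\theta$},
  & \text{if } s(\theta)=-1.
\end{cases}
\]
Then $\varphi\in\mathbf B$ and
$\lVert\varphi-\id\rVert_\infty\leq1/m<\epsilon$. The map $\varphi$ takes
finitely many values, all negative. Hence $\varphi_\ast\mu\in\mathcal W$, and
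the function
\[
F(\sigma)=\int_{-1}^0 e^{\sigma\varphi(\theta)}\,\diff|\mu|(\theta)
\]
is continuous and tends to $0$ as $\sigma\to+\infty$. Since $F(0)=L\geq1$,
there is $\sigma\geq0$ with $F(\sigma)=1$. Let
\begin{equation}\label{eq:solution}
x(t)=e^{\sigma t}\cos(2\pi mt).
\end{equation}
The integer $2m\varphi(\theta)$ is even if $s(\theta)=1$ and odd if
$s(\theta)=-1$, so
$x(t+\varphi(\theta))=x(t)\,e^{\sigma\varphi(\theta)}s(\theta)$.
By \eqref{eq:sign},
\[
\int_{-1}^0 x(t+\varphi(\theta))\,\diff\mu(\theta)=x(t)F(\sigma)=x(t).
\]
Thus $x$ solves \eqref{sys-perturbed}, and $x(k)\geq1$ for every integer
$k\geq0$. So \eqref{sys-perturbed} is not exponentially stable and, $\epsilon$
being arbitrary, \ref{item:loc} fails.

\medskip
\noindent\emph{\ref{item:var} implies \ref{item:glob}.}
Choose $\alpha>0$ with $Le^{\alpha}<1$. Take $\varphi\in\mathbf B$, a solution
$x$ of \eqref{sys-perturbed}, and $T\geq0$ in its domain, and let $C$ be the
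maximum of $e^{\alpha t}|x(t)|$ on $[-1,T]$. For $t\in[0,T]$,
\[
e^{\alpha t}|x(t)|
\leq\int_{-1}^0 Ce^{-\alpha\varphi(\theta)}\,\diff|\mu|(\theta)
\leq Le^{\alpha}C.
\]
Hence $C\leq\max\{\lVert x_0\rVert_\infty,\,Le^{\alpha}C\}$, which forces
$C\leq\lVert x_0\rVert_\infty$. Therefore
$\lVert x_T\rVert_\infty\leq e^{\alpha}e^{-\alpha T}\lVert x_0\rVert_\infty$,
as required.
\end{proof}

\begin{remark}
Let $\mu$ consist of point masses $a_1,\dotsc,a_N$ at distinct points
$-\tau_1,\dotsc,-\tau_N$ of $[-1,0)$. Then $L=\sum_k|a_k|$, and the
destabilizing delays $-\varphi(-\tau_k)$ constructed above lie in $(0,1]$. The
argument thus also proves Melvin's criterion for
$x(t)=\sum_k a_kx(t-\tau_k)$, without assuming any form of it.
\end{remark}

\section{Illustrations}
\label{sec:illustrations}

The two examples below play no part in the proof. The first shows what is
gained by using commensurate delays, and the second applies the construction to
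an equation from \cite{GCM}.

\subsection{The critical case}

Consider, for $\tau_1,\tau_2\in(0,1]$, the equation
\[
x(t)=-\tfrac12x(t-\tau_1)-\tfrac12x(t-\tau_2),
\]
for which $L=1$. The function $e^{\lambda t}$ satisfies it if and only if
$e^{-\lambda\tau_1}+e^{-\lambda\tau_2}=-2$. If
$\operatorname{Re}\lambda\geq0$, both terms lie in the closed unit disk, so
both must equal $-1$, and $\tau_1/\tau_2$ is then rational. With rationally
independent delays, as in \cite{GCM}, every exponential solution therefore
decays, and none of them can by itself disprove exponential stability. Our
perturbation instead moves both delays to odd multiples of $1/(2m)$, and
$\cos(2\pi mt)$ is then a solution.

\subsection{A distributed delay}

Consider now $x(t)=-2\int_{-1}^0x(t+\theta)\,\diff\theta$, whose
destabilization by a random perturbation is simulated in
\cite[Section~4.3]{GCM}. Here $L=2$ and we may take $s\equiv-1$, so our
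perturbed equation is the midpoint rule
\[
x(t)=-\frac2m\sum_{j=1}^m x\Bigl(t-\frac{2j-1}{2m}\Bigr).
\]
Its delays have mean $1/2$. By convexity of the exponential,
$1=F(\sigma)\geq2e^{-\sigma/2}$, that is, $e^\sigma\geq4$. However large $m$
is, the solution \eqref{eq:solution} thus satisfies $x(k)\geq4^k$ for all
integers $k\geq0$. Instability caused by applying a quadrature rule to a
distributed delay is a known phenomenon in control; see \cite{EDR}.

\section{Conclusions}
\label{sec:concl}

We have proved the scalar strong stability criterion of \cite{GCM} without the
Hale--Silkowski Criterion, rational independence, or complex analysis. One
construction covers both $L=1$ and $L>1$ for every measure in $\mathcal W$, and
it exhibits the destabilizing perturbation together with a non-decaying
solution. Since it uses the sign of a real measure, the proof as written is
limited to scalar equations. For higher dimensions, we refer to \cite{CGM}.

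\end{document}
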